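# Short Proofs of $\mathcal H$-Consistency Bounds for Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the $\mathcal H$-consistency bounds of Mao, Mohri and Zhong (2024) for the Huber, $\ell_p$ and squared $\epsilon$-insensitive losses with respect to the squared loss. Their case analyses are replaced by one integration and one use of midpoint convexity. For $1<p<2$, the constant improves by a factor of $4^{2-p}$. Two of the original claims are false as stated, and we prove corrected versions. The Huber bound holds with its original constant when the label has no atom at its conditional mean. In general it needs an extra factor of at most $4/3$, which we determine exactly. The $\ell_1$ bound needs an assumption on the noise.

## 1. Introduction

A regression model judged by its squared error is often trained with another loss, chosen for robustness or sparsity. How much does a small error for that surrogate tell us about the squared error?

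Mao, Mohri and Zhong (2024), hereafter MMZ, study this question for symmetric distributions and bounded hypothesis sets. Their main result is a family of $\mathcal H$-consistency bounds, each proved through its own inequality in two variables. The Huber loss takes five cases, two of which split again, and the squared $\epsilon$-insensitive loss takes four. The $\ell_p$ losses use Clarkson's inequality and a further lemma. General transfer theorems then turn these inequalities into bounds.

We first record two elementary formulas for the conditional regret (Section 3), and then derive each bound from one of them in a few lines (Section 4). The main saving is for the Huber loss. Its second difference is piecewise quadratic, but the derivative of that difference is simply the length of the overlap of two intervals. The other saving is that the squared $\epsilon$-insensitive loss and the $\ell_p$ losses with $p\ge2$ are convex functions of the *squared* residual, so one inequality treats them together.

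The bounds for $\ell_p$, $p>1$, and for the squared $\epsilon$-insensitive loss are obtained under the original hypotheses, with the same or better constants. The Huber and $\ell_1$ statements cannot be proved verbatim, since they have counterexamples (Theorems 3 and 5). Their corrected forms are Theorem 2 and Theorem 5(b).

**Previous work.** $\mathcal H$-consistency bounds were introduced by Awasthi et al. (2022). The setting and the target inequalities here are those of MMZ. Averaging a loss over a label and its reflection, which is our first step and theirs, goes back at least to Steinwart (2007). The inequality in Theorem 1(b) is the textbook step in the proof of Clarkson's (1936) inequality; see Brezis (2011, Chapter 4). For $1<p\le2$, we use the same lower bound on the second derivative as MMZ, on a shorter interval. The corrected $\ell_1$ bound is a self-calibration inequality of the kind proved by Steinwart and Christmann (2011), and we claim no novelty for it.

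Integrating derivatives of the Huber loss is also standard in robust statistics. Lounici (2008) obtains a quadratic lower bound on the excess risk when the threshold $\delta$ exceeds the range of the predictions. Elsener and van de Geer (2016) and Chinot et al. (2018) require noise mass in every window $[u-\delta,u+\delta]$ for a range of centers $u$. D'Orsi et al. (2020) use the mass within half the threshold. These conditions do not follow from the one assumed by MMZ. For example, noise equal to $\pm\delta$ has no mass in $[-\delta/2,\delta/2]$, nor in any window with $|u|>2\delta$. The overlap estimate below needs only the mass of $[-\delta,\delta]$.

## 2. Preliminaries

**Bounded regression.** Let $(x,y)$ be drawn from a distribution on $\mathcal X\times\mathbb R$, let $\mu(x)=\mathbb E[y\mid x]$, and let $\mathcal H$ be a set of measurable functions on $\mathcal X$. Throughout, we make the assumptions of MMZ. For some $B>0$ and every $x$:

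- the label is *bounded*: $\mathbb P(|y|\le B\mid x)=1$;
- the hypothesis set is *bounded*: $\{h(x):h\in\mathcal H\}=[-B,B]$;
- the distribution is *symmetric*: given $x$, the noise $Z=\mu(x)-y$ has the same law as $-Z$.

Each loss has the form $L(h,x,y)=\psi(h(x)-y)$, with $\psi\colon\mathbb R\to\mathbb R$ even and convex. We write $a_+=\max\{a,0\}$.

| Loss | $\psi(u)$ |
|---|---|
| Huber, $\ell_\delta$, $\delta>0$ | $\psi_\delta(u)=u^2/2$ if $\lvert u\rvert\le\delta$, and $\delta\lvert u\rvert-\delta^2/2$ otherwise |
| $\ell_p$, $p\ge1$ | $\lvert u\rvert^p$ |
| squared $\epsilon$-insensitive, $\ell_{\mathrm{sq}\text{-}\epsilon}$, $\epsilon>0$ | $(u^2-\epsilon^2)_+$ |
| $\epsilon$-insensitive, $\ell_\epsilon$, $\epsilon>0$ | $(\lvert u\rvert-\epsilon)_+$ |

**$\mathcal H$-consistency bounds.** The conditional error is $\mathcal C_L(h,x)=\mathbb E[L(h,x,y)\mid x]$, and the generalization error is $\mathcal E_L(h)=\mathbb E_x[\mathcal C_L(h,x)]$. Their infima over $\mathcal H$ are $\mathcal C_L^*(\mathcal H,x)$ and $\mathcal E_L^*(\mathcal H)$. The conditional regret and the minimizability gap are
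$$\Delta\mathcal C_L(h,x)=\mathcal C_L(h,x)-\mathcal C^*_L(\mathcal H,x),\qquad \mathcal M_L(\mathcal H)=\mathcal E^*_L(\mathcal H)-\mathbb E_x[\mathcal C^*_L(\mathcal H,x)].$$
We abbreviate
$$\mathcal R_L(h):=\mathcal E_L(h)-\mathcal E_L^*(\mathcal H)+\mathcal M_L(\mathcal H)=\mathbb E_x[\Delta\mathcal C_L(h,x)].\tag{1}$$
The bounds we seek have the form $\mathcal R_{\ell_2}(h)\le\Gamma(\mathcal R_L(h))$ for all $h\in\mathcal H$.

## 3. General $\mathcal H$-consistency tools

For fixed $h$ and $x$, we always write $t=|h(x)-\mu(x)|\in[0,2B]$. Expectations and probabilities involving $Z$ are conditional on $x$.

**Theorem 1.** *For every even convex $\psi$,*
$$\Delta\mathcal C_L(h,x)=\mathbb E\Big[\frac{\psi(Z+t)+\psi(Z-t)}2-\psi(Z)\Big].\tag{2}$$
*In particular, $\Delta\mathcal C_{\ell_2}(h,x)=t^2$. Moreover:*

*(a) If $\psi$ is continuously differentiable and $W(z,s)=\psi'(z+s)-\psi'(z-s)$, then*
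$$\Delta\mathcal C_L(h,x)=\frac12\int_0^t\mathbb E[W(Z,s)]\,ds.$$

*(b) If $\psi(u)=\varphi(u^2)$ with $\varphi$ convex on $[0,\infty)$, then*
$$\Delta\mathcal C_L(h,x)\ge\mathbb E\big[\varphi(Z^2+t^2)-\varphi(Z^2)\big].$$

The proof is in Appendix A. By (1), an estimate $\Delta\mathcal C_L(h,x)\ge ct^2$, with $c>0$ independent of $x$, gives $\mathcal R_{\ell_2}(h)\le\mathcal R_L(h)/c$. We take infima over $x$ before integrating, so the transfer theorems with input-dependent weights (MMZ, Section 3) are not needed.

If $\mathcal H$ is *realizable*, meaning $\mu\in\mathcal H$, then (2) shows that $\mu$ minimizes every conditional error. The minimizability gaps then vanish, and each bound below compares the estimation errors $\mathcal E_L(h)-\mathcal E_L^*(\mathcal H)$ directly.

## 4. $\mathcal H$-consistency bounds for regression

### 4.1 Huber loss

Define
$$p_{\min}(\delta)=\inf_x\mathbb P(0\le Z\le\delta),\qquad \bar p_{\min}(\delta)=\tfrac12\inf_x\mathbb P(|Z|\le\delta).$$
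By symmetry,
$$2\,\mathbb P(0\le Z\le\delta)=\mathbb P(|Z|\le\delta)+\mathbb P(Z=0).\tag{3}$$
Hence $p_{\min}(\delta)/2\le\bar p_{\min}(\delta)\le p_{\min}(\delta)$. The two quantities are equal when the conditional laws have no atom at their means.

**Theorem 2.** *Suppose that $p_{\min}(\delta)>0$, and let $K=4B^2/\psi_\delta(2B)$. For every $h\in\mathcal H$,*
$$\text{(a)}\quad\mathcal R_{\ell_2}(h)\le\frac{\max\{2B/\delta,\,2\}}{\bar p_{\min}(\delta)}\,\mathcal R_{\ell_\delta}(h),\qquad\qquad\text{(b)}\quad\mathcal R_{\ell_2}(h)\le\frac{K}{p_{\min}(\delta)}\,\mathcal R_{\ell_\delta}(h).$$

The proof is in Appendix B.1. MMZ (Section 4.1) state (a) with $p_{\min}(\delta)$ in the denominator. Their statement follows from (a) when there is no atom at the mean. It also follows from (b) when $\delta\ge2B$, since then $K=2$. For every smaller $\delta$, it has a counterexample.

**Theorem 3.** *For all $B,\delta>0$, the constant $K$ in Theorem 2(b) is the smallest possible, even for realizable $\mathcal H$. If $\delta<2B$, then*
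$$\max\{2B/\delta,2\}<K\le\tfrac43\max\{2B/\delta,2\}.$$

For example, take $B=\delta=1$, $y\equiv-1$ and $h\equiv1$. The original inequality then reads $4\le3$. The discrepancy arises in Appendix B.1 of MMZ, where doubling the event $\{0\le Z\le\delta\}$ counts $\{Z=0\}$ twice.

### 4.2 $\ell_p$ loss

**Theorem 4.** *For every $h\in\mathcal H$,*
$$\mathcal R_{\ell_2}(h)\le\frac{2}{(2B)^{p-2}\,p(p-1)}\,\mathcal R_{\ell_p}(h)\quad\text{if }1<p\le2,\qquad\quad \mathcal R_{\ell_2}(h)\le\mathcal R_{\ell_p}(h)^{2/p}\quad\text{if }p\ge2.$$

The proof is in Appendix B.2. The second bound is that of MMZ (Section 4.2). The first has $2B$ where theirs has $8B$, which divides the constant by $4^{2-p}$.

MMZ also claim a linear bound for $p=1$ with no further assumption. Their argument bounds one factor inside an expectation by its supremum, although the other factor changes sign. The claim itself fails.

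**Theorem 5.** *(a) There are a distribution, a realizable $\mathcal H$ and an $h\in\mathcal H$ with $\mathcal R_{\ell_1}(h)=0<\mathcal R_{\ell_2}(h)$. Thus no bound with $\Gamma(0)=0$ holds for $\ell_1$ in general.*

*(b) Suppose that, for some $\kappa>0$, we have $\mathbb P(|Z|\le s)\ge\kappa s$ for all $x$ and all $s\in[0,2B]$. Then $\mathcal R_{\ell_2}(h)\le\frac2\kappa\mathcal R_{\ell_1}(h)$ for every $h\in\mathcal H$.*

### 4.3 Squared $\epsilon$-insensitive loss

**Theorem 6.** *Suppose that $q_{\min}(\epsilon)=\inf_x\mathbb P(Z\ge\epsilon)$ is positive. For every $h\in\mathcal H$,*
$$\mathcal R_{\ell_2}(h)\le\frac{\mathcal R_{\ell_{\mathrm{sq}\text{-}\epsilon}}(h)}{2\,q_{\min}(\epsilon)}.$$

This is exactly the bound of MMZ (Section 4.3). The proof is in Appendix B.3.

### 4.4 $\epsilon$-insensitive loss and other negative results

The two-point examples that MMZ use for their negative results all work for the same reason.

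**Theorem 7.** *Let $\mathcal X$ be a single point, let $\mathcal H$ consist of the constants in $[-B,B]$, and let $y=\pm z$ with equal probabilities, where $0<z\le B$. If $\psi$ is affine in a neighborhood of $z$, then some $h\in\mathcal H$ satisfies $\mathcal R_L(h)=0<\mathcal R_{\ell_2}(h)$.*

The proof is in Appendix B.4. Here $\mathcal H$ is realizable. The theorem applies to $\ell_\epsilon$ for every $z\ne\epsilon$, so mass inside $[-\epsilon,\epsilon]$ does not guarantee consistency, and neither does mass outside it. It also applies to $\ell_\delta$ when $z>\delta$ and to $\ell_{\mathrm{sq}\text{-}\epsilon}$ when $z<\epsilon$. The positivity assumptions of Theorems 2 and 6 therefore cannot be dropped.

## 5. Conclusion

Under symmetric noise, the conditional regret is an expected second difference of the loss. Differentiating it once gives the bounds for the Huber loss and for $\ell_p$ with $1<p\le2$. Convexity in the squared residual gives those for $\ell_p$ with $p\ge2$ and for the squared $\epsilon$-insensitive loss. The same formula yields the optimal correction to the Huber constant and explains why the $\ell_1$ loss needs noise mass near the mean.

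## References

- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. $\mathcal H$-consistency bounds for surrogate loss minimizers. *ICML*, 2022.
- H. Brezis. *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer, 2011.
- G. Chinot, G. Lecué and M. Lerasle. Statistical learning with Lipschitz and convex loss functions. arXiv:1810.01090, 2018.
- J. A. Clarkson. Uniformly convex spaces. *Trans. Amer. Math. Soc.* 40, 1936.
- T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774, 2020.
- A. Elsener and S. van de Geer. Robust low-rank matrix estimation. arXiv:1603.09071, 2016.
- K. Lounici. High-dimensional stochastic optimization with the generalized Dantzig estimator. arXiv:0811.2281, 2008.
- A. Mao, M. Mohri and Y. Zhong. $\mathcal H$-consistency guarantees for regression. arXiv:2403.19480, 2024. Our comparisons refer to this arXiv text.
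- I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation* 26, 2007.
- I. Steinwart and A. Christmann. Estimating conditional quantiles with the help of the pinball loss. *Bernoulli* 17, 2011.

## Appendix A. Proof of the general tools

**Proof of Theorem 1.** The prediction $\mu(x)+v$ has conditional error $\mathbb E[\psi(Z+v)]$. Since $Z$ is symmetric and $\psi$ is even, this equals $\mathbb E[\psi(Z-v)]$. Hence, by convexity,
$$\mathbb E[\psi(Z+v)]=\mathbb E\Big[\frac{\psi(Z+v)+\psi(Z-v)}2\Big]\ge\mathbb E[\psi(Z)].$$
Some hypothesis takes the value $\mu(x)\in[-B,B]$ at $x$, so $\mathcal C_L^*(\mathcal H,x)=\mathbb E[\psi(Z)]$. Taking $v=h(x)-\mu(x)=\pm t$ gives (2).

For (a), the bracket in (2) vanishes at $t=0$ and has derivative $W(Z,t)/2$ in $t$. This derivative is bounded on the relevant range, so integration and expectation commute.

For (b), apply the convexity of $\varphi$ to the points $(Z+t)^2$ and $(Z-t)^2$, whose midpoint is $Z^2+t^2$. ∎

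## Appendix B. Proofs of the bounds for the surrogate losses

### B.1 Huber loss

**Proof of Theorem 2.** The derivative $\psi_\delta'$ clips its argument to $[-\delta,\delta]$. Thus, for $s\ge0$,
$$W(z,s)=\text{length of }\ [z-s,z+s]\cap[-\delta,\delta].$$
Let $|z|\le\delta$. If one of the points $z\pm s$ lies in $[-\delta,\delta]$, the overlap contains the segment from $z$ to that point. Otherwise the overlap is all of $[-\delta,\delta]$. Therefore
$$W(z,s)\ge\min\{s,2\delta\}\,1_{|z|\le\delta}.\tag{4}$$

(a) For $s\le t\le2B$, we have $\min\{s,2\delta\}\ge s\min\{1,\delta/B\}$. Theorem 1(a) and (4) give
$$\Delta\mathcal C_{\ell_\delta}(h,x)\ge\frac12\,\mathbb P(|Z|\le\delta)\,\min\{1,\delta/B\}\,\frac{t^2}2\ge\frac{\bar p_{\min}(\delta)}{\max\{2B/\delta,2\}}\,t^2.$$
Take the expectation over $x$.

(b) Since $W(0,s)=2\min\{s,\delta\}$, (4) implies $W(z,s)\ge\min\{s,\delta\}\,(1_{|z|\le\delta}+1_{z=0})$. Theorem 1(a) and (3) give
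$$\Delta\mathcal C_{\ell_\delta}(h,x)\ge p_{\min}(\delta)\int_0^t\min\{s,\delta\}\,ds=p_{\min}(\delta)\,\psi_\delta(t).$$
The ratio $\psi_\delta(t)/t^2=\int_0^1\min\{r,\delta/t\}\,dr$ is non-increasing in $t>0$, so $\psi_\delta(t)\ge t^2/K$ on $[0,2B]$. Take the expectation over $x$. ∎

**Proof of Theorem 3.** Let $\mathcal H$ consist of the constants in $[-B,B]$, and take $y\equiv-B$ and $h\equiv B$. Then $Z=0$, $p_{\min}(\delta)=1$, $\mathcal R_{\ell_2}(h)=4B^2$ and $\mathcal R_{\ell_\delta}(h)=\psi_\delta(2B)$. So Theorem 2(b) holds with equality.

Now let $\delta<2B$ and $M=\min\{2B\delta,2B^2\}$, so that $\max\{2B/\delta,2\}=4B^2/M$. We have
$$\psi_\delta(2B)=2B\delta-\tfrac12\delta^2=2B^2-\tfrac12(2B-\delta)^2.$$
Using the first expression for $\delta\le B$ and the second for $B\le\delta<2B$ gives $\frac34M\le\psi_\delta(2B)<M$, as required. ∎

### B.2 $\ell_p$ loss

**Proof of Theorem 4.** Let $1<p\le2$. One of the variables $Z\pm t$ is $h(x)-y$, and by symmetry the other has the law of $y-h(x)$. Hence $[Z-t,Z+t]\subset[-2B,2B]$ almost surely.

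The derivative $\psi'$ is an indefinite integral of the locally integrable function $p(p-1)|u|^{p-2}$. This function is at least $m=p(p-1)(2B)^{p-2}$ for $0<|u|\le2B$. So $W(Z,s)\ge2ms$ for $0\le s\le t$, and Theorem 1(a) gives $\Delta\mathcal C_{\ell_p}(h,x)\ge mt^2/2$. Take the expectation over $x$.

Let $p\ge2$. The function $\varphi(w)=w^{p/2}$ is convex, so its increments are non-decreasing:
$$\varphi(Z^2+t^2)-\varphi(Z^2)\ge\varphi(t^2)-\varphi(0)=\varphi(t^2).$$
Theorem 1(b) and Jensen's inequality give $\mathcal R_{\ell_p}(h)\ge\mathbb E_x[\varphi(t^2)]\ge\mathcal R_{\ell_2}(h)^{p/2}$. ∎

**Proof of Theorem 5.** Since $\frac12(|z+t|+|z-t|)=\max\{|z|,t\}$, formula (2) becomes
$$\Delta\mathcal C_{\ell_1}(h,x)=\mathbb E[(t-|Z|)_+]=\int_0^t\mathbb P(|Z|\le s)\,ds.$$
For (a), take a single input, the constant hypotheses in $[-B,B]$, $y=\pm B$ with equal probabilities, and $h\equiv B/2$. Then $\mathcal R_{\ell_1}(h)=0$ and $\mathcal R_{\ell_2}(h)=B^2/4$.

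For (b), the integral is at least $\kappa t^2/2$. Take the expectation over $x$. ∎

### B.3 Squared $\epsilon$-insensitive loss

**Proof of Theorem 6.** The function $\varphi(w)=(w-\epsilon^2)_+$ is convex and non-decreasing, with slope $1$ on $[\epsilon^2,\infty)$. Theorem 1(b) and symmetry give
$$\Delta\mathcal C_{\ell_{\mathrm{sq}\text{-}\epsilon}}(h,x)\ge\mathbb P(|Z|\ge\epsilon)\,t^2\ge2\,q_{\min}(\epsilon)\,t^2.$$
Take the expectation over $x$. ∎

### B.4 Negative results

**Proof of Theorem 7.** Here $\mu=0$. Choose $t\in(0,B]$ such that $\psi$ is affine on $[z-t,z+t]$, and let $h\equiv t$. Since $\psi$ is even, it is also affine on $[-z-t,-z+t]$. The bracket in (2) therefore vanishes at $Z=\pm z$. Thus $\mathcal R_L(h)=0$, whereas $\mathcal R_{\ell_2}(h)=t^2>0$. ∎
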